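\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\gulp}{\textsc{gulp}}
\newcommand{\cca}{\textsc{cca}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\gulp{} is a metric: a proof from the normal equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \gulp{} distance compares two representations through the ridge regression predictors built on them. Its main theorem, due to Boix-Adser\`a, Lawrence, Stepaniants and Rigollet, says that it is a pseudometric that vanishes exactly on orthogonally equivalent representations. We prove this theorem in a few lines from the normal equation of ridge regression. The orthogonal matrix is explicit: its rows are the regression coefficients of $k$ specific tasks, where $k$ is the dimension of the representation. The same equation gives a short proof that the plug-in estimator concentrates, with no dependence on dimension and with the factor $\lambda^{-3}$ of the original bound reduced to $\lambda^{-3/2}$.
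\end{abstract}

\section{Introduction}

A learned representation is often judged by the linear predictors that can be trained on it. \emph{How much of a representation do these predictors determine?} For ridge regression, the answer is everything except the choice of an orthonormal basis. This is the main structural theorem of Boix-Adser\`a, Lawrence, Stepaniants and Rigollet \cite[Thm.~2]{BLSR22}, and it makes their \gulp{} distance a metric on representations modulo orthogonal transformations. Their proof builds an isometry between whitened representations from an infinite random sample, and then removes the whitening with a Sylvester equation.

\paragraph{Our contributions.} We give a direct proof of this theorem (Thm~\ref{thm:main}). It rests on one observation: the fitted values of ridge regression determine the inner products of the coefficient vectors (Lemma~\ref{lem:key}). Take tasks whose coefficient vectors under the first representation are the standard basis. If the second representation makes the same predictions, then its coefficient vectors for those tasks are orthonormal, and they are the rows of the required matrix.

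The same lemma yields a short proof of the concentration theorem \cite[Thm.~3]{BLSR22}, in a stronger form (Thm~\ref{thm:plug-in}). Our three theorems are numbered as their counterparts in \cite{BLSR22}, and no result of that paper is used.

One point about the statements needs care. In \cite{BLSR22}, \gulp{} is defined by a supremum over tasks and computed by a trace formula. The two are asserted to be equal, but they are different norms of the same operator (Example~\ref{ex:spheres}). We prove the main theorem for both at once.

\paragraph{Related work.} Feng et al.\ \cite{FZHWD20} had earlier compared representations through downstream predictions, and proved orthogonal invariance for least squares probes. The closest work after \cite{BLSR22} is that of Mukherjee and Sriperumbudur \cite{MS25}. They extend \gulp{} to kernel ridge regression using covariance and integral operators, characterize its zeros by equality of the two kernels \cite[Lem.~2, Cor.~2]{MS25}, and obtain an $n^{-1/2}$ estimation rate. Harvey, Lipshutz and Williams \cite{HLW24} write the sample trace formula as a Frobenius distance between hat matrices and interpret it as an average over tasks. We use the population version of that viewpoint.

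The tools below are classical. Expressing ridge coefficients through residuals is the dual form of ridge regression \cite{SGV98}, and our probabilistic step is the usual bounded differences argument for a vector mean \cite[Ch.~4]{SC04}. The rate $\lambda^{-3/2}n^{-1/2}$ already appears for regularized cross-covariance operators in the analysis of kernel \cca{} by Fukumizu, Bach and Gretton \cite{FBG07}, who also argue by perturbing the covariances.

\paragraph{Outline.} Section~\ref{sec:gulp} sets up the distance, proves the main theorem, and compares the proof with other routes. Section~\ref{sec:plug-in} treats estimation, and Section~\ref{sec:conclusion} concludes. The trace computation and the concentration proof are in Appendix~\ref{app:proofs}.

\section{The \gulp{} distance}\label{sec:gulp}

Let $X\in\R^d$ have law $P_X$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2=L^2(P_X)$, and $|\cdot|$ for the Euclidean norm. The argument $X$ is usually omitted inside expectations. Consider representations $\phi:\R^d\to\R^k$ and $\psi:\R^d\to\R^\ell$ with coordinates in $L^2$, and set
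\[
\Sigma_\phi=\E[\phi\phi^\top],\qquad \Sigma_{\phi\psi}=\E[\phi\psi^\top],\qquad \Sigma_\phi^{-\lambda}=(\Sigma_\phi+\lambda I)^{-1},
\]
and likewise for $\psi$. In this section we keep the standing assumption of \cite{BLSR22} that $\Sigma_\phi$ and $\Sigma_\psi$ are invertible. That paper also centers and normalizes its representations, which we do not need.

Fix $\lambda\ge0$. A \emph{task} is a regression function $\eta\in L^2$. Its ridge coefficients and its prediction under $\phi$ are
\[
\beta(\eta)=\argmin_{b\in\R^k}\ \|\eta-b^\top\phi\|^2+\lambda|b|^2,
\qquad H_\phi\eta=\beta(\eta)^\top\phi .
\]
Define $\gamma(\eta)\in\R^\ell$ and $H_\psi\eta=\gamma(\eta)^\top\psi$ in the same way. Setting the gradient to zero gives the normal equation
\begin{equation}\label{eq:normal}
(\Sigma_\phi+\lambda I)\,\beta(\eta)=\E[\eta\phi].
\end{equation}
In particular, $H_\phi$ is a bounded linear operator of finite rank on $L^2$.

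\begin{Definition}\label{def:gulp}
The two versions of the \gulp{} distance are
\[
d_\lambda(\phi,\psi)=\sup_{\|\eta\|\le1}\|H_\phi\eta-H_\psi\eta\|=\|H_\phi-H_\psi\|_{\op},
\qquad
D_\lambda(\phi,\psi)=\|H_\phi-H_\psi\|_{\HS},
\]
where $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm.
\end{Definition}

The first is \cite[Def.~1]{BLSR22}. The second is the quantity that is computed and estimated in that paper, as the following formula shows.

\begin{proposition}\label{prop:trace}
For $\lambda\ge0$,
\begin{equation}\label{eq:trace}
\boxed{D_\lambda^2(\phi,\psi)=
\tr\big((\Sigma_\phi^{-\lambda}\Sigma_\phi)^2\big)
+\tr\big((\Sigma_\psi^{-\lambda}\Sigma_\psi)^2\big)
-2\tr\big(\Sigma_\phi^{-\lambda}\Sigma_{\phi\psi}\Sigma_\psi^{-\lambda}\Sigma_{\phi\psi}^\top\big).}
\end{equation}
\end{proposition}
\begin{proof}
This is the expansion of a square, carried out in Appendix~\ref{app:trace}.
\end{proof}

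\begin{example}\label{ex:spheres}
Let $\phi(X)$ and $\psi(X)$ be independent and uniform on the unit sphere of $\R^k$. By \eqref{eq:normal}, $H_\phi$ and $H_\psi$ are $(1+k\lambda)^{-1}$ times the orthogonal projections onto two mutually orthogonal $k$-dimensional subspaces. Hence
\[
d_\lambda(\phi,\psi)=\frac1{1+k\lambda},\qquad D_\lambda(\phi,\psi)=\frac{\sqrt{2k}}{1+k\lambda}.
\]
\end{example}

The identification of $d_\lambda$ with $D_\lambda$ in \cite[Lem.~1]{BLSR22} comes from exchanging a supremum with an expectation. Since $d_\lambda\le D_\lambda$ always holds, the trace formula still bounds the discrepancy in predictions uniformly over tasks.

\subsection{Structural properties}

The right-hand side of the following identity depends on $\phi$ only through its predictions.

\begin{lem}\label{lem:key}
For all tasks $\eta,\eta'\in L^2$,
\[
\lambda\,\beta(\eta)^\top\beta(\eta')=\langle \eta-H_\phi\eta,\ H_\phi\eta'\rangle .
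\]
\end{lem}
\begin{proof}
Equation \eqref{eq:normal} says that $\lambda\beta(\eta)=\E[(\eta-H_\phi\eta)\phi]$. Take the dot product with $\beta(\eta')$.
\end{proof}

Invariance is a change of variables.

\begin{Theorem}\label{thm:invariance}
Let $\lambda\ge0$. If $U\in\R^{k\times k}$ is orthogonal, then $H_{U\phi}=H_\phi$. Thus $d_\lambda$ and $D_\lambda$ are unchanged by an orthogonal transformation of either argument.
\end{Theorem}
\begin{proof}
The bijection $b\mapsto Ub$ matches the two ridge problems and their predictions, because $(Ub)^\top(U\phi)=b^\top\phi$ and $|Ub|=|b|$.
\end{proof}

\begin{Theorem}[Main theorem]\label{thm:main}
Let $\lambda>0$. Each of $d_\lambda$ and $D_\lambda$ is a pseudometric on representations. Each vanishes at $(\phi,\psi)$ if and only if $k=\ell$ and $\phi(X)=U\psi(X)$ almost surely for some orthogonal matrix $U$.
\end{Theorem}
\begin{proof}
Each distance is a norm of $H_\phi-H_\psi$. It is therefore a pseudometric, and it vanishes exactly when $H_\phi=H_\psi$. Theorem~\ref{thm:invariance} gives the ``if'' direction.

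Suppose that $H_\phi=H_\psi$. Let $e_1,\dots,e_k$ be the standard basis of $\R^k$, and set
\[
\eta_i=\phi^\top(I+\lambda\Sigma_\phi^{-1})e_i,\qquad u_i=\gamma(\eta_i)\in\R^\ell .
\]
Since $\E[\eta_i\phi]=(\Sigma_\phi+\lambda I)e_i$, equation \eqref{eq:normal} gives $\beta(\eta_i)=e_i$. Hence
\[
\phi_i=H_\phi\eta_i=H_\psi\eta_i=u_i^\top\psi\quad\text{a.s.},
\]
that is, $\phi=U\psi$ a.s.\ for the matrix $U$ with rows $u_i^\top$. Lemma~\ref{lem:key}, applied to $\psi$ and to $\phi$, gives
\[
\lambda\,u_i^\top u_j=\langle\eta_i-\phi_i,\ \phi_j\rangle=\lambda\,e_i^\top e_j .
\]
So $u_1,\dots,u_k$ are orthonormal in $\R^\ell$, and $k\le\ell$. Exchanging $\phi$ and $\psi$ gives $\ell\le k$. Thus $U$ is square with orthonormal rows.
\end{proof}

\subsection{Comparison with other proofs}

In every approach the pseudometric axioms come from a norm. The work lies in producing $U$.

\paragraph{Whitening.} The proof in \cite[App.~A.2]{BLSR22} first multiplies each representation by the inverse square root of its regularized covariance. It applies the theorem that a Gram matrix determines vectors up to isometry to each initial segment of an infinite i.i.d.\ sample. It then shows that the random spans stabilize, in order to extract one deterministic isometry. Finally, it diagonalizes both covariances and analyzes a Sylvester equation to return to $\phi$ and $\psi$. None of these steps occurs above. The only null sets we discard come from $k$ equalities in $L^2$.

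\paragraph{Integral operators.} A shorter route passes through equality of kernels, as in \cite{MS25}. The most economical version we know has two stages. Let $Ab=b^\top\phi$ and $Bc=c^\top\psi$, viewed as maps into $L^2$. First, one proves the resolvent formula $H_\phi=I-\lambda(AA^*+\lambda I)^{-1}$ and inverts it to obtain $AA^*=BB^*$. Second, one shows that two injective factors of the same positive operator differ by an orthogonal map. This is the operator form of the Gram matrix theorem. Our proof needs neither inverses on $L^2$ nor a factorization theorem. The tasks $\eta_i$ are chosen so that the only Gram matrix in the argument is the identity, and $UU^\top=I$ is read off entry by entry.

\section{Plug-in estimation of \gulp{}}\label{sec:plug-in}

Let $X_1,\dots,X_n$ be i.i.d.\ with law $P_X$. The plug-in estimator $\hat D_{\lambda,n}^2$ of \cite[Sec.~3 and App.~A.3]{BLSR22} is the right-hand side of \eqref{eq:trace} with every expectation replaced by the sample average. Its target is therefore $D_\lambda^2$, and by Example~\ref{ex:spheres} this is how \cite[Thm.~3]{BLSR22} must be read.

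For $\lambda>0$, equation \eqref{eq:normal}, Proposition~\ref{prop:trace} and Lemma~\ref{lem:key} do not use invertibility of $\Sigma_\phi$ or $\Sigma_\psi$. We drop that assumption from now on, so that these facts also apply to the empirical measure.

\begin{Theorem}\label{thm:plug-in}
Let $\lambda>0$ and $\delta\in(0,1)$. If $|\phi(X)|\le1$ and $|\psi(X)|\le1$ almost surely, then with probability at least $1-\delta$,
\[
\big|\hat D_{\lambda,n}^2(\phi,\psi)-D_\lambda^2(\phi,\psi)\big|
\le\frac{8}{\lambda^{3/2}}\cdot\frac{1+\sqrt{\log(1/\delta)}}{\sqrt n}.
\]
\end{Theorem}

For $\lambda<1$ the right-hand side is at most $16\lambda^{-3}\sqrt{\log((k+\ell)/\delta)/n}$, so this contains the bound of \cite{BLSR22}. The proof is in Appendix~\ref{app:plug-in}. Lemma~\ref{lem:key} shows that $D_\lambda^2$ is a Lipschitz function of the joint second moment matrix, and one scalar concentration inequality finishes the argument. This replaces the intermediate estimator, the matrix Hoeffding inequality and the separate bias estimate of the original proof. Appendix~\ref{app:sharp} shows that the exponent $3/2$ cannot be lowered in a bound of this form.

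\section{Conclusion}\label{sec:conclusion}

Ridge predictions determine the Euclidean geometry of the coefficients behind them. Applied to $k$ tasks, this fact recovers the orthogonal map between two representations at distance zero. Applied to one task at a time, it gives the bounds needed for estimation. Theorem~\ref{thm:plug-in} is a worst-case statement, and it would be useful to have an equally short argument that adapts to the decay of the covariance spectra.

\appendix

\section{Deferred proofs}\label{app:proofs}

\subsection{The trace formula, proof of Proposition~\ref{prop:trace}}\label{app:trace}

The expansion here is the same as in \cite[App.~A.1]{BLSR22}.

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
By \eqref{eq:normal}, $H_\phi$ is the integral operator with kernel $h_\phi(x,x')=\phi(x)^\top\Sigma_\phi^{-\lambda}\phi(x')$. The Hilbert--Schmidt norm of an integral operator is the $L^2$ norm of its kernel. So, with $X'$ an independent copy of $X$,
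\[
D_\lambda^2(\phi,\psi)=\E\big[(h_\phi(X,X')-h_\psi(X,X'))^2\big].
\]
Integrating first over $X'$ and then over $X$,
\[
\E[h_\phi h_\psi]
=\E\big[\phi(X)^\top\Sigma_\phi^{-\lambda}\Sigma_{\phi\psi}\Sigma_\psi^{-\lambda}\psi(X)\big]
=\tr\big(\Sigma_\phi^{-\lambda}\Sigma_{\phi\psi}\Sigma_\psi^{-\lambda}\Sigma_{\phi\psi}^\top\big).
\]
Applying this to the pairs $(\phi,\phi)$, $(\psi,\psi)$ and $(\phi,\psi)$ gives the three terms of \eqref{eq:trace}.
\end{proof}

\subsection{Concentration of the estimator, proof of Theorem~\ref{thm:plug-in}}\label{app:plug-in}

Stack the representations as $z=(\phi,\psi)\in\R^{k+\ell}$, and put
\[
S=\E[zz^\top],\qquad
G=\begin{pmatrix}\Sigma_\phi+\lambda I&0\\0&-(\Sigma_\psi+\lambda I)\end{pmatrix},\qquad
M=G^{-1}S .
\]
Let $\hat S,\hat G,\hat M$ be the same matrices for the empirical measure. Block multiplication and \eqref{eq:trace} give $D_\lambda^2=\tr(M^2)$ and $\hat D_{\lambda,n}^2=\tr(\hat M^2)$. We write $\|\cdot\|_F$ for the Frobenius norm.

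\begin{lem}\label{lem:M}
For any input distribution with $\tr S\le2$, both $\|M\|_F$ and $\|M^2\|_F$ are at most $\lambda^{-1/2}$.
\end{lem}
\begin{proof}
Take $\eta'=\eta$ in Lemma~\ref{lem:key} and complete the square:
\begin{equation}\label{eq:square}
\lambda|\beta(\eta)|^2+\|H_\phi\eta-\eta/2\|^2=\|\eta\|^2/4 .
\end{equation}
The same holds for $\gamma$ and $H_\psi$. For $v\in\R^{k+\ell}$, consider the task $\eta=v^\top z$. Since $Sv=\E[\eta z]$, equation \eqref{eq:normal} gives $Mv=(\beta(\eta),-\gamma(\eta))$, and so $(Mv)^\top z=H_\phi\eta-H_\psi\eta$. By \eqref{eq:square} and the triangle inequality through $\eta/2$,
\[
|Mv|^2\le\frac{\|v^\top z\|^2}{2\lambda}
\qquad\text{and}\qquad
\|(Mv)^\top z\|\le\|v^\top z\| .
\]
The first inequality applied to $Mv$, followed by the second, gives $|M^2v|^2\le\|v^\top z\|^2/(2\lambda)$ as well. Now sum over the standard basis vectors $v$, for which $\sum_v\|v^\top z\|^2=\tr S\le2$.
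\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plug-in}]
Since $|z|^2\le2$ almost surely, Lemma~\ref{lem:M} applies to $M$ and, almost surely, to $\hat M$. Let $\varepsilon=\|\hat S-S\|_F$. Up to sign, the nonzero blocks of $\hat G-G$ are blocks of $\hat S-S$, so $\|\hat G-G\|_F\le\varepsilon$. Both $G^{-1}$ and $\hat G^{-1}$ have operator norm at most $1/\lambda$. From $GM=S$ and $\hat G\hat M=\hat S$ we get
\[
\hat M-M=\hat G^{-1}(\hat S-S)-\hat G^{-1}(\hat G-G)M .
\]
Multiply on the right by $M$ and take traces. By Cauchy--Schwarz and Lemma~\ref{lem:M},
\[
\big|\tr(\hat MM)-\tr(M^2)\big|\le\frac{\varepsilon}{\lambda}\big(\|M\|_F+\|M^2\|_F\big)\le\frac{2\varepsilon}{\lambda^{3/2}} .
\]
Exchanging the two measures gives the same bound for $|\tr(M\hat M)-\tr(\hat M^2)|$. Therefore
\begin{equation}\label{eq:lipschitz}
\big|\hat D_{\lambda,n}^2-D_\lambda^2\big|\le4\varepsilon/\lambda^{3/2}.
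\end{equation}

It remains to bound $\varepsilon$. By independence, $\E[\varepsilon^2]\le\E[|z|^4]/n\le4/n$, so $\E\varepsilon\le2/\sqrt n$. McDiarmid's inequality \cite{McD89} states that if a function $f$ of $n$ independent variables changes by at most $c$ when any one variable is changed, then $\PP[f\ge\E f+t]\le\exp(-2t^2/(nc^2))$ for all $t>0$. It applies to $\varepsilon$ with $c=\sqrt8/n$, because
\[
\|aa^\top-bb^\top\|_F^2=|a|^4+|b|^4-2(a^\top b)^2\le8\qquad\text{whenever } |a|^2,|b|^2\le2 .
\]
Taking $t=2\sqrt{\log(1/\delta)/n}$ gives $\varepsilon\le2\big(1+\sqrt{\log(1/\delta)}\big)/\sqrt n$ with probability at least $1-\delta$. Substituting in \eqref{eq:lipschitz} proves the theorem.
\end{proof}

\subsection{Sharpness of the exponent in Theorem~\ref{thm:plug-in}}\label{app:sharp}

In Example~\ref{ex:spheres}, take $k=\ell=4n$ and $\lambda=1/k$, so that $D_\lambda^2=2n$. By \eqref{eq:square}, $\|H_\phi-H_\psi\|_{\op}\le1$ under every input distribution. The $L^2$ space of the empirical measure has dimension at most $n$, so $\hat D_{\lambda,n}^2\le n$. Hence, for every sample,
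\[
\big|\hat D_{\lambda,n}^2-D_\lambda^2\big|\ge n=\frac{1}{8\lambda^{3/2}\sqrt n}.
\]
Fixing $\delta=1/2$ and letting $n\to\infty$ rules out any bound $C\lambda^{-a}\sqrt{\log((k+\ell)/\delta)/n}$ with $a<3/2$ and a universal constant $C$.

\end{document}
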